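# Fourier Integral Operators as Weighted Permutations

Claude

*Autonomous unpublished manuscript*

# Opérateurs intégraux de Fourier et permutations à poids

**Abstract.** Candès and Demanet showed that the curvelet matrix of a Fourier Integral Operator in the plane is concentrated near a permutation. We construct one tight frame on which every such operator of order zero, with a uniformly nondegenerate phase and a one-to-one canonical transformation, acts as a weighted permutation, up to an error whose norm tends to zero at high frequencies. The redundancy may grow arbitrarily slowly with the frequency, but it must tend to infinity. For symbols bounded by one, the weights are bounded by the distortion $K$ of the underlying contact transformation. For every $K>1$, this worst-case bound is exactly optimal among all tight frames of polynomial size.

**Résumé.** Nous construisons un frame ajusté de $L_2(\mathbb R^2)$ sur lequel tout opérateur intégral de Fourier d'ordre zéro, à phase uniformément non dégénérée et à transformation canonique injective, agit comme une permutation à poids, avec une erreur qui tend vers zéro à haute fréquence. La redondance doit tendre vers l'infini, mais peut le faire aussi lentement que l'on veut. Pour les symboles bornés par un, les poids sont majorés par la distorsion $K$. Pour tout $K>1$, cette borne est optimale, dans le pire des cas, parmi les frames ajustés de taille polynomiale.

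## 1. Introduction

This paper asks whether a single tight frame can be permuted by all Fourier Integral Operators (FIOs). A tight frame is a countable family $(f_\mu)$ in $L_2(\mathbb R^2)$ with $\sum_\mu|\langle f,f_\mu\rangle|^2=\|f\|^2$ for all $f$. We identify it with its synthesis operator $Fc=\sum c_\mu f_\mu$, so that $FF^*=I$.

A matrix $M$ represents an operator $T$ when $TF=FM$. It then turns any expansion of $f$ into an expansion of $Tf$. The usual choice is $M=F^*TF$, but a redundant frame leaves room for others. The simplest candidates are the *weighted permutations*, by which we mean bounded matrices with at most one nonzero entry in each row and each column. We write $m_\mu$ for the entry in column $\mu$ and $t(\mu)$ for its row, so that $\|M\|=\sup|m_\mu|$.

Let $P_\lambda$ be the projection onto the frequencies $|\xi|\le\lambda$, and let $P_\lambda^\perp=I-P_\lambda$. A bounded operator $E$ with values in $L_2(\mathbb R^2)$ is *negligible* if $\|P_\lambda^\perp E\|\to0$ as $\lambda\to\infty$. Negligible operators form a closed subspace, which contains the operators bounded into $H^1$ and is stable under composition on the right. Define

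$$\operatorname{cost}_F(T)=\inf\{\|M\|:\ M\text{ is a weighted permutation and }TF-FM\text{ is negligible}\},\tag{1}$$

with $\inf\emptyset=\infty$. A finite cost means that $Tf_\mu\approx m_\mu f_{t(\mu)}$, with an error that disappears in operator norm at high frequencies.

In this paper an FIO is an operator

$$Tf(x)=\frac1{2\pi}\int e^{i\Phi(x,\xi)}a(x,\xi)\hat f(\xi)\,d\xi,\tag{2}$$

where the Fourier transform is unitary and the following conditions hold.

- The phase $\Phi$ is real, smooth for $\xi\ne0$, and homogeneous of degree one in $\xi$. Each of its derivatives of order at least two is bounded on $|\xi|=1$.
- We have $\inf|\det\Phi_{x\xi}|>0$, and $\xi\mapsto\Phi_x(x,\xi)$ is one-to-one for each $x$.
- The amplitude $a$ belongs to $S^0_{1,0}$ and vanishes for $|\xi|\le1$.

By Hadamard's global inverse function theorem, $x\mapsto\Phi_\xi(x,\xi)$ is a bi-Lipschitz diffeomorphism. The canonical transformation $\chi:(\Phi_\xi,\xi)\mapsto(x,\Phi_x)$ is therefore well defined, one-to-one and volume preserving. The operator $T$ is bounded on $L_2$ [7], and also on $H^1$, as one sees by differentiating (2). Hence $TE$ is negligible whenever $E$ is. We call $\sigma=a|\det\Phi_{x\xi}|^{-1/2}$ the *symbol*, regard it as a function of $(\Phi_\xi,\xi)$, and say that $T$ is *normalized* if $|\sigma|\le1$.

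Candès and Demanet [2,3] proved that, for curvelets, keeping $B$ entries in each row and column of $F^*TF$ gives an error $O(B^{-m})$ for every $m$. They describe this matrix as almost a permutation. Their error bound does not improve at fine scales, because an FIO bends and stretches a curvelet by the same relative amount at every scale. We determine what it takes to reach $B=1$ with a vanishing error.

## 2. Curvelets with a variable shape

We record bending and stretching by a point $Z$ of the hyperbolic upper half-plane $\mathbb H$, whose area element we write $dZ$. Fix a nonzero $W\in C_c^\infty(0,1)$. For a bandwidth $0<b\le1$, put $W_b(r)=c_b\,b^{-1/2}W((r-1)/b)$ and

$$g_Z(y)=\frac{(\operatorname{Im}Z)^{1/4}}{\sqrt{2\pi}}\int W_b(r)\,e^{ir(y_1+Zy_2^2/2)}\,dr.\tag{3}$$

Then

$$\hat g_Z(\eta)=(\operatorname{Im}Z)^{1/4}\,W_b(\eta_1)\,(-iZ\eta_1)^{-1/2}e^{-i\eta_2^2/(2Z\eta_1)}.\tag{4}$$

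The integral $\int|\hat g_Z|^2\eta_1^{-2}d\eta=\sqrt\pi\int|W_b|^2r^{-5/2}dr$ does not depend on $Z$. We choose $c_b$ to make it equal to one; $c_b$ is then bounded uniformly in $b$.

Let $z=(x,\lambda e_\theta)$ be a point of phase space, where $e_\theta=(\cos\theta,\sin\theta)$. Let $R_\theta$ be the rotation by $\theta$ and $D_\lambda=\operatorname{diag}(\lambda,\lambda^{1/2})$. Put

$$L_z(x')=D_\lambda R_{-\theta}(x'-x),\qquad \mathcal D_zg=\lambda^{3/4}g\circ L_z,\qquad\gamma_{z,Z}=\mathcal D_zg_Z.$$

The spectrum of $\gamma_{z,Z}$ lies in $|\xi|\ge\lambda$.

For each fixed shape, these packets nearly resolve the identity at high frequencies. For $\Lambda\ge4$, call a smooth function $\psi$ a *$\Lambda$-cutoff* if $0\le\psi\le1$, $\psi=0$ on $[0,\Lambda]$, and $|\lambda\psi'(\lambda)|\le2/\log\Lambda$. Let $dz=(2\pi)^{-2}dx\,\lambda\,d\lambda\,d\theta$. Plancherel's theorem in $x$, followed by the change of variables $(\lambda,\theta)\mapsto\eta=D_\lambda^{-1}R_{-\theta}\xi$, gives

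$$\int\psi(\lambda)^2|\langle f,\gamma_{z,Z}\rangle|^2dz=\int s(\xi)|\hat f(\xi)|^2d\xi,\qquad s(\xi)=\int\frac{\psi(\lambda)^2|\hat g_Z(\eta)|^2}{\eta_1^2+\eta_2^2/(2\lambda)}\,d\eta.$$

In the last integral, $\lambda>0$ solves $\lambda^2\eta_1^2+\lambda\eta_2^2=|\xi|^2$. Thus $\lambda\le|\xi|$, and $\lambda\ge|\xi|/3$ when $|\xi|\ge\Lambda$ and $|\eta_2|\le\Lambda^{1/4}$. It follows that

$$s\le1,\qquad \sup_\xi|s(\xi)-\psi(|\xi|)^2|\to0\quad\text{as }\Lambda\to\infty.\tag{5}$$

For fixed $b$, the convergence is uniform over $\Lambda$-cutoffs and over $Z$ in compact sets.

## 3. Main results

Two quantities govern the answer. The first measures how much $T$ deforms a packet. The map $\chi$ induces a map of the variables $(x,\theta)$ which preserves the field of contact planes $e_\theta\cdot dx=0$. Use $(q,s)=(e_{\theta+\pi/2}\cdot dx,\,d\theta)$ as coordinates on these planes. The differential restricted to them has positive determinant, and we let $A(z)\in SL_2(\mathbb R)$ be its positive multiple of determinant one. The *distortion* of $T$ is

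$$K(T)=\sup_z\|A(z)\|\in[1,\infty).$$

For example, $K=1$ for a pseudo-differential operator, and $K=(|t|+\sqrt{t^2+4})/2$ for the phase $x\cdot\xi+t|\xi|$. A matrix $A\in SL_2(\mathbb R)$ acts on the slope $Z=s/q$ by a Möbius map. This map is an isometry of $\mathbb H$, and $d(i,Ai)=2\log\|A\|$.

The second quantity counts frame elements, with no assumption on their form. For any tight frame and any square $Q$ of the unit grid, $\sum_\mu\|1_QP_\lambda f_\mu\|^2=\lambda^2/4\pi$. We say that the frame has *size* $N(\lambda)$ if, for large $\lambda$, there are sets $I_{Q,\lambda}$ of at most $N(\lambda)$ indices such that

$$\sup_Q\sum_{\mu\notin I_{Q,\lambda}}\|1_QP_\lambda f_\mu\|^2=o(\lambda^2).\tag{6}$$

The usual wavelets and curvelets have size $C\lambda^2$, and we call $N(\lambda)/\lambda^2$ the redundancy. *Polynomial size* means size $\lambda^C$ for some $C$.

**Theorem 3.1.** *Let $R(\lambda)\to\infty$ as $\lambda\to\infty$. There is a tight frame $F$ of size $R(\lambda)\lambda^2$ such that every FIO obeys*

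$$\operatorname{cost}_F(T)\le K(T)\sup|\sigma|.$$

Neither the redundancy nor the factor $K(T)$ can be improved.

**Theorem 3.2.** *Suppose that all translations and rotations have finite cost in a tight frame $F$. Then $\sup_\mu\|P_\lambda^\perp f_\mu\|\to0$ as $\lambda\to\infty$. If $F$ has size $N(\lambda)$, then $N(\lambda)/\lambda^2\to\infty$.*

**Theorem 3.3.** *Let $F$ be any tight frame of polynomial size, and let $K>1$. For every $m<K$ there is a normalized FIO $T$, unitary up to a negligible operator, with $K(T)\le K$ and $\operatorname{cost}_F(T)\ge m$.*

Theorems 3.1 and 3.3 give an exact minimax value: for every $K>1$,

$$\min_{F\text{ of polynomial size}}\ \sup_{T\text{ normalized},\ K(T)\le K}\operatorname{cost}_F(T)=K.\tag{7}$$

Thus operators that preserve energy cannot all be represented by weighted permutations of norm one in such a frame. This obstruction disappears on two basic subclasses, taken separately.

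**Theorem 3.4.** *Let $R(\lambda)\to\infty$. There is a tight frame of size $R(\lambda)\lambda^2$ in which $\operatorname{cost}_F(T)\le\sup|\sigma|$ for every FIO whose phase is linear in $\xi$. There is another such frame for the FIOs whose phase is affine in $x$.*

The first class contains the smooth changes of coordinates allowed by (2), and the second contains the constant coefficient half-wave propagators.

## 4. Construction of the frames

We prove Theorems 3.1 and 3.4 together. We may assume that $R$ is nondecreasing and that $T$ is normalized. The *norm* of a family of functions will mean the norm of its synthesis operator. It does not increase if members are deleted or multiplied by scalars of modulus at most one. We write $\langle y\rangle=(1+|y|^2)^{1/2}$.

### 4.1. Two estimates

Divide the region $\lambda\ge1$ of phase space into *tiles*. In a tile, $4^j\le\lambda<4^{j+1}$, the angle lies in one of $2^j$ equal arcs $[\theta_\ell,\theta_{\ell+1})$, and $R_{-\theta_\ell}x$ lies in a rectangle of the grid $4^{-j}\mathbb Z\times2^{-j}\mathbb Z$. All tiles have the same volume. For $z,z'$ in one tile, the affine map

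$$L_zL_{z'}^{-1}(y)=D_\lambda R_{\theta'-\theta}D_{\lambda'}^{-1}y+L_z(x')\tag{8}$$

has bounded coefficients, and the lower left entry of its matrix is $O(1/\lambda)$. Put $E_b(y)=\langle(by_1,y_2)\rangle^{-3}$.

**Lemma 4.1.** *Consider a family $\sqrt v\,\mathcal D_{z_\mu}r_\mu$, where $\lambda_\mu\ge\Lambda\ge1/b$ and each tile contains $z_\mu$ for at most $V/v$ indices.*

*(a) If $|\nabla^kr_\mu|\le E_b$ for $k\le2$, and $\mathcal D_{z_\mu}r_\mu$ has spectrum in $|\xi|\ge\lambda_\mu/4$, the family has norm at most $C\sqrt V/b$.*

*(b) If $|r_\mu|\le\lambda_\mu^{-1/3}E_1$, it has norm at most $C\sqrt V\Lambda^{-1/12}$.*

*Proof.* Since $\lambda_\mu b\ge1$, composition with (8) changes $E_b$ by a bounded factor. We may therefore move $z_\mu$ to the corner of its tile. For fixed $(j,\ell)$, the maps $L_{z_\mu}$ then differ by integer translations. Both $\int E_b$ and $\sum_{k\in\mathbb Z^2}E_b(\cdot-k)$ are $O(1/b)$. If $|r_\mu|\le E_b$, the Cauchy–Schwarz inequality gives

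$$\sum_{\mu\text{ of type }(j,\ell)}v\,|\langle f,\mathcal D_{z_\mu}r_\mu\rangle|^2\le CVb^{-2}\|f\|^2.\tag{9}$$

Part (b) follows from the case $b=1$, because $\sum_{4^{j+1}>\Lambda}2^j4^{-2j/3}\le C\Lambda^{-1/6}$.

For (a), apply (9) to $(1-\Delta)r_\mu$, with $\hat f$ multiplied by $1_{|\xi|\ge4^{j-1}}\langle D_{4^j}^{-1}R_{-\theta_\ell}\xi\rangle^{-2}$. The squares of these multipliers add up to at most

$$\sum_{4^{j-1}\le|\xi|}\frac{4^{2j}}{|\xi|^2}\sum_\ell\big\langle2^{j-2}\sin(\arg\xi-\theta_\ell)\big\rangle^{-2}\le C.\qquad\square$$

Let $\mathcal F_n$ be the set of normalized FIOs for which the following are all at most $n$: $\|T\|$, $K(T)$, $\sup|\det\Phi_{x\xi}|^{-1}$, and the constants in the assumed bounds on $\Phi$ and $a$ up to order 40. Every normalized FIO lies in $\mathcal F_n$ for all large $n$.

**Lemma 4.2.** *Let $T\in\mathcal F_n$ and $\lambda\ge1$, and let $Z$ range over a compact set. Put $z'=\chi(z)$ and $Z'=A(z)Z$. Then*

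$$T\gamma_{z,Z}=\zeta\,\sigma(z)\gamma_{z',Z'}+\mathcal D_{z'}r_1+\mathcal D_{z'}r_2,\qquad|\zeta|=1,$$

*where $\hat r_1$ is supported in $\eta_1\ge1$ and*

$$|\nabla^kr_1|\le Cb^{3/2}E_b\quad(k\le2),\qquad|r_2|\le C_b\lambda^{-1/3}E_1.$$

*The constant $C$ depends only on $n$ and the compact set, while $C_b$ may also depend on $b$.*

*Proof.* After composing with rigid motions, we may assume that $z=(0,\lambda e)$ and $z'=(0,c\lambda e)$, where $e=(1,0)$ and $c^{\pm1}\le C$. The function $\varphi(x,s)=\Phi(x,(1,s))$ then has the expansion

$$\varphi=cx_1+\tfrac12(\alpha x_2^2+2\beta x_2s+\delta s^2)+O\big(|x_1|(|x|+|s|)+\langle s\rangle(|x|+|s|)^3\big),$$

and $\det\Phi_{x\xi}(0,e)=c\beta$. On the contact plane, the differential $(q,s)\mapsto(q',s')$ is given by $q=\beta q'+\delta s$ and $cs'=\alpha q'+\beta s$. Its determinant is $1/c$, and

$$Z'=\frac{\alpha+\beta^2Z_1}c,\qquad Z_1=\frac Z{1-\delta Z}.\tag{10}$$

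With $x=D_{c\lambda}^{-1}y$ and $s=\lambda^{-1/2}\eta_2/\eta_1$, we have

$$\mathcal D_{z'}^{-1}T\gamma_{z,Z}(y)=\frac{c^{-3/4}}{2\pi}\int e^{i\lambda\eta_1\varphi(x,s)}a(x,D_\lambda\eta)\hat g_Z(\eta)\,d\eta.\tag{11}$$

Replace the amplitude by $a(0,\lambda\eta_1e)$ and the phase by

$$\eta_1\Big(y_1+\frac{\alpha y_2^2}{2c}\Big)+\frac{\beta y_2\eta_2}{\sqrt c}+\frac{\delta\eta_2^2}{2\eta_1}.$$

Both changes are $O(\lambda^{-1/2}\langle y\rangle^3\langle\eta_2\rangle^4)$, so the resulting error $r_2$ obeys $|r_2|\le C_b\lambda^{-1/2}\langle y\rangle^3$.

By (4), $e^{i\delta\eta_2^2/(2\eta_1)}\hat g_Z=\zeta\hat g_{Z_1}$ with $|\zeta|=1$. The simplified integral is therefore $\zeta|c\beta|^{-1/2}$ times the function (3) with shape $Z'$ and window $a(0,\lambda re)W_b(r)$. Freezing $a$ at $r=1$ gives the main term. The remaining window is $b^{1/2}V((r-1)/b)$, where $V$ is bounded in $C^3_c(0,1)$ uniformly in $b$ and $\lambda$. Hence $r_1$ is a bounded multiple of

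$$b^{3/2}e^{iu}\int_0^1V(\tau)e^{ib\tau u}\,d\tau,\qquad u=y_1+Z'y_2^2/2.$$

Three integrations by parts bound this by $Cb^{3/2}e^{-\operatorname{Im}u}\langle bu\rangle^{-3}\le Cb^{3/2}E_b$. Its derivatives are treated in the same way.

It remains to show that $r_2$ decays. Write $\varphi(x,s)=\varphi(x,0)+s\varphi_s(x,0)+s^2\varphi_2(x,s)$. The phase in (11) is then

$$\eta\cdot\tilde y+\eta_2^2\varphi_2/\eta_1,\qquad\tilde y=D_\lambda\Phi_\xi(x,e).$$

The function $\varphi_2$ has bounded $s$-derivatives, and $a(x,D_\lambda\eta)$ has bounded $\eta$-derivatives for $1\le\eta_1\le2$. Integration by parts bounds (11) by $C_b\langle\tilde y\rangle^{-30}$.

The map $\Phi_\xi(\cdot,e)$ is bi-Lipschitz and vanishes at $0$, so $\lambda^{1/2}|x|\le C|\tilde y|$. Also $\tilde y_1=y_1+O(\lambda|x|^2)$. Thus $\langle y\rangle\le C\langle\tilde y\rangle^2$. Since the simplified integral decays at least as fast, $|r_2|\le C_b\langle y\rangle^{-15}$. Combining the two bounds on $r_2$ with exponents $2/3$ and $1/3$ finishes the proof. $\square$

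### 4.2. The distribution of shapes

For Theorem 3.1, let $\mathcal A=SL_2(\mathbb R)$ and $k(A)=\|A\|$. For the first part of Theorem 3.4, we have $\delta=0$ in (10). There we let $\mathcal A$ be the group of matrices acting affinely on $Z$, and $k(A)=1$.

Put $\varepsilon_n=2^{-n-1}$. We claim that there is a continuous, compactly supported $u_n\ge0$ on $\mathbb H$, with $\int u_n^2\,dZ=1$, such that

$$e_n(Z):=\sup_{A\in\mathcal A,\ \|A\|\le n}\big(u_n(A^{-1}Z)-k(A)u_n(Z)\big)_+\quad\text{obeys}\quad\|e_n\|_{L_2(\mathbb H)}\le\varepsilon_n.\tag{12}$$

The function $e_n$ is then also continuous and compactly supported.

In the first case, take $u_n=c_Le^{-d/2}(1-d/L)_+$, where $d=d(Z,i)$. Hyperbolic circles have length $2\pi\sinh d$, so $c_L\asymp L^{-1/2}$. Since $A$ changes $d$ by at most $2\log\|A\|$,

$$e_n\le\frac{2n\log n}L\,c_L\,e^{-d/2}\,1_{d\le L+2\log n}.$$

Thus $\|e_n\|_2\le C_n/L$, and a large $L$ gives (12).

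In the second case, use the coordinates $X=\operatorname{Re}Z/\operatorname{Im}Z$ and $Y=\log\operatorname{Im}Z$, in which $dZ=dX\,dY$. Take $u_n=c_L(1-|X|)_+(1-|Y/L-2|)_+$. The maps in (12) move $X$ by at most $C_ne^{-Y}$ and $Y$ by at most $C_n$. Hence $e_n\le C_nL^{-3/2}$, with support of area $O(L)$, and (12) follows again.

For phases affine in $x$, we have $\alpha=0$. The map (10) is then affine in $-1/Z$, and we use $u_n(-1/Z)$.

### 4.3. One level of the frame

Fix $n\ge1$. We shall choose a bandwidth $b$, an integer $J$ and a threshold $\Lambda_n$, in this order. All estimates are uniform over $\Lambda_n$-cutoffs $\psi_n$ and over $T\in\mathcal F_n$ with $A(z)\in\mathcal A$ for all $z$.

Cut each tile into $J^4$ pieces of equal volume, by dividing the ranges of $\lambda^2$, $\theta$ and the two rectangular coordinates into $J$ equal parts. On each piece, (8) is within $O(1/J)$ of the identity. Cut $\mathbb H$ into the sets

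$$e^{j/J}\le\operatorname{Im}Z<e^{(j+1)/J},\qquad l\le Je^{-j/J}\operatorname{Re}Z<l+1\qquad(j,l\in\mathbb Z),$$

which have equal area and diameter $O(1/J)$. The products of the two kinds of pieces are *cells* $C_\mu$, all of the same volume $v$. Pick $p_\mu=(z_\mu,Z_\mu)\in C_\mu$ and set

$$\Gamma(z,Z)=\psi_n(\lambda)u_n(Z)\gamma_{z,Z},\qquad\tilde f_\mu=\sqrt v\,\Gamma(p_\mu).$$

Let $G_n$ be the synthesis operator of this family.

If $p=(z,Z)$ and $p'$ lie in one cell, then $\mathcal D_z^{-1}(\Gamma(p)-\Gamma(p'))$ tends to zero in the Schwartz space as $J\to\infty$, uniformly. By Lemma 4.1(a), moving the points $p_\mu$ arbitrarily within their cells changes $G_n$ by at most $\omega_J$ in norm, where $\omega_J\to0$ for fixed $n$ and $b$. The same holds with $e_n$ in place of $u_n$.

In particular, $\|G_n^*f\|$ is within $\omega_J\|f\|$ of $(\iint|\langle f,\Gamma\rangle|^2dz\,dZ)^{1/2}$. By (5), for $J$ and $\Lambda_n$ large,

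$$\|G_nG_n^*-\psi_n(|D|)^2\|\le\varepsilon_n.\tag{13}$$

Similarly, the family built with $e_n$, at any choice of points in distinct cells, has norm at most $\varepsilon_n+\omega_J$.

We now define the permutation. The map $\tilde\chi(z,Z)=(\chi(z),A(z)Z)$ is one-to-one and preserves $dz\,dZ$. Consider the cells with $\tilde f_\mu\ne0$. For large $\Lambda_n$, the image of each is covered by finitely many cells. By volume, the images of any $l$ of them meet at least $l$ cells. Hall's theorem [11] says that a family of finite sets has distinct representatives if every $l$ of them contain at least $l$ elements in all. It gives a one-to-one map $t$ and, for each such $\mu$, points

$$p=(z,Z)\in C_\mu,\qquad p'=(z',Z')=\tilde\chi(p)\in C_{t(\mu)}.$$

Put $\varrho_\mu=\min\{k(A(z)),\,u_n(Z)/u_n(Z')\}$, where the quotient is $+\infty$ if $u_n(Z')=0$. With $\zeta$ as in Lemma 4.2, put $m_\mu=\zeta\sigma(z)\varrho_\mu$. Then

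$$|m_\mu|\le k(A(z)),\qquad0\le u_n(Z)-\varrho_\mu u_n(Z')\le e_n(Z').\tag{14}$$

We pass from the family $T\tilde f_\mu$ to the family $m_\mu\tilde f_{t(\mu)}$ in five steps. The points $p'$ lie in distinct cells and their shapes lie in a fixed compact set, so Lemma 4.1 applies to them with $V\le C_n$.

1. Replace $T\tilde f_\mu$ by $\sqrt v\,T\Gamma(p)$. The error has norm at most $n\omega_J$.
2. Replace this by $\sqrt v\,\zeta\sigma(z)\psi_n(\lambda)u_n(Z)\gamma_{z',Z'}$. By Lemmas 4.1 and 4.2, the error is at most $C_nb^{1/2}+C_{n,b}\Lambda_n^{-1/12}$.
3. Replace $\psi_n(\lambda)$ by $\psi_n(\lambda')$. Since $|\log(\lambda'/\lambda)|\le C_n$, the error is at most $C_{n,b}/\log\Lambda_n$.
4. Replace the result by $m_\mu\sqrt v\,\Gamma(p')$. By (14), the error is at most $\varepsilon_n+\omega_J$.
5. Replace $p'$ by $p_{t(\mu)}$. The error is at most $n\omega_J$.

Choosing $b$ small, then $J$ large, then $\Lambda_n$ large, we obtain a weighted permutation $M_n$ with

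$$\|TG_n-G_nM_n\|\le2\varepsilon_n,\qquad\|M_n\|\le\sup_zk(A(z)).\tag{15}$$

Zero elements can be discarded, after setting $m_\mu=0$ whenever $\tilde f_{t(\mu)}=0$.

### 4.4. Assembling the levels

Require also that $\Lambda_{n+1}\ge\Lambda_n^2$. Using sine and cosine transitions in $\log\lambda$ on the intervals $[\Lambda_n,\Lambda_n^2]$, choose smooth compactly supported functions on $[0,\infty)$ with $\sum_{n\ge0}\psi_n^2=1$, such that $\psi_n$ is a $\Lambda_n$-cutoff for $n\ge1$. For level zero, take suitably scaled translates of the kernel of $\psi_0(|D|)$ along a fine lattice, so that $G_0G_0^*=\psi_0(|D|)^2$.

Each level has a bounded range of scales. Lemma 4.1(a), applied to derivatives, shows that each $G_n$ is bounded into $H^1$, hence negligible. Let $G$ be the synthesis operator of the union of the levels, and let $S=GG^*$. By (13), $\|S-I\|\le1/2$ and $S-I$ is negligible. Therefore

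$$F=S^{-1/2}G$$

is a tight frame, and $F-G$ is negligible.

Given $T$, put $M_n=0$ if $n=0$ or $T\notin\mathcal F_n$, and let $M=\bigoplus M_n$. By (15), $TG-GM$ is a norm convergent sum of negligible operators. Hence $TF-FM$ is negligible, and $\|M\|$ obeys the bound claimed in Theorem 3.1 or 3.4.

It remains to check the size. If $E$ is negligible, splitting at a large fixed frequency shows that $\|1_QP_\lambda E\|_{HS}=o(\lambda)$, uniformly in $Q$. So it suffices to verify (6) for $G$, and level zero can be ignored. Let $I_{Q,\lambda}$ consist of the remaining indices with $\lambda_\mu\le\lambda$ and $\operatorname{dist}(x_\mu,Q)\le1$. Level $n$ contributes at most $C_n'\lambda^2$ of them.

Elements with $\lambda_\mu>\lambda$ are annihilated by $P_\lambda$. By rapid decay, the elements of level $n$ with $\operatorname{dist}(x_\mu,Q)>1$ satisfy $\sum\|1_Q\tilde f_\mu\|^2\le C_n'$. For these we may exchange $1_Q$ and $P_\lambda$: if $k_1\in L_2$ is the kernel of $P_1$, then

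$$\|[1_Q,P_\lambda]\|_{HS}^2=2\int_Q\int_{Q^c}\lambda^4|k_1(\lambda(x-x'))|^2\,dx'dx=o(\lambda^2).$$

Only levels with $\Lambda_n\le\lambda$ matter, and $C_n'$ does not depend on the thresholds. We may therefore require $C_1'+\dots+C_n'\le\min\{\Lambda_n,R(\Lambda_n)\}$. This gives (6) with $N(\lambda)=R(\lambda)\lambda^2$, and proves Theorems 3.1 and 3.4. $\square$

## 5. Importance of the redundancy

We prove Theorem 3.2. Suppose that $\lambda_k\to\infty$ and that the vectors $u_k=P_{\lambda_k}^\perp f_{\mu_k}$ have norms bounded below. Measure the distance between complex lines by

$$d(u,v)=\min_{|\zeta|=1}\Big\|\frac u{\|u\|}-\zeta\frac v{\|v\|}\Big\|.$$

Let $X_{k,n}$ be the set of lines spanned by those $P_{\lambda_k}^\perp f_\mu$ whose norm is at least $1/n$. By the Parseval relation, a ball of radius one contains at most $4n^2$ of these lines.

Let $T_s$ be a one-parameter group of translations or rotations. It commutes with $P_\lambda^\perp$. Since $T_s$ has finite cost, for each $s$ there is an $n$ such that $d(T_su_k,X_{k,n})\to0$. By Egorov's theorem on uniform convergence, for some $n$ this holds uniformly on a set $S$ of positive finite measure.

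Put $J=4n^2+1$. By continuity of translations in $L_1$, there is $s_0>0$ such that $\bigcap_{i=1}^J(S-s_i)\ne\emptyset$ for all $s_1,\dots,s_J\in[0,s_0]$. We claim that

$$\sup_{0\le s\le s_0}d(T_su_k,u_k)\to0.$$

Otherwise the supremum exceeds some $a\in(0,1/2)$ for infinitely many $k$. For such $k$, choose by continuity $s_i\in[0,s_0]$ with $d(T_{s_i}u_k,u_k)=ia/J$, and then $s$ with $s+s_i\in S$ for all $i$. The $J$ lines $T_{s+s_i}u_k$ are $a/J$-separated and lie within $1/2$ of $T_su_k$. Each is within $o(1)$ of $X_{k,n}$. For large $k$ this contradicts the bound $4n^2$.

By the group law, $d(Tu_k,u_k)\to0$ for every translation or rotation $T$. Let $\xi_k,\xi_k'$ be independent random vectors with density $|\hat u_k|^2/\|u_k\|^2$. Translations show that the characteristic function of $\xi_k-\xi_k'$ tends to one, so $\xi_k-\xi_k'\to0$ in probability. The rotation by $\pi$ shows that the density is asymptotically even in $L_1$, so $\xi_k+\xi_k'\to0$ as well. This is impossible, since $|\xi_k|>\lambda_k$. The first assertion follows.

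For fixed $\Lambda$ and $\lambda\to\infty$, (6) gives

$$\frac{\lambda^2}{4\pi}\le o(\lambda^2)+\frac{2\Lambda^2}{4\pi}+2N(\lambda)\sup_\mu\|P_\Lambda^\perp f_\mu\|^2.$$

Since $\Lambda$ is arbitrary, $N(\lambda)/\lambda^2\to\infty$. $\square$

## 6. Importance of the weights

We prove Theorem 3.3. Let $F$ have polynomial size. Suppose that $\operatorname{cost}_F(T)<m$ for every normalized FIO with $K(T)\le K$ that is unitary up to a negligible operator. We must show that $m\ge K$.

The elements of $F$ need not have any shape. We nevertheless extract from them a measure on the projective line $\mathbb P^1$, which records the directions in which they extend in phase space. Polynomial size forces this measure to be nonzero, and the weights control how it transforms.

### 6.1. Reduction to one dimension

For a function $\phi$ of $y=(q,p)\in\mathbb R^2$, write $\phi_h=\phi^w(q,hD_q)$ for its Weyl quantization on $L_2(\mathbb R)$. We use the following standard facts [8,20], for $\phi,\phi'\in C_c^\infty$.

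- $\phi_h\phi'_h=(\phi\phi')_h+O(h)$, $\ \|\phi_h\|\le\sup|\phi|+o(1)$, and $\|\phi_h\|_{HS}^2=\|\phi\|_2^2/(2\pi h)$.
- If two symbols have disjoint supports, one of them compact, the product of their quantizations is $O(h^\infty)$ in Hilbert–Schmidt norm. For translates of fixed compactly supported symbols, the bound also decays rapidly with the distance between the supports.
- If $Q$ is a real polynomial of degree at most two, with time-one Hamiltonian map $\kappa$, then $V_h=e^{-iQ_h/h}$ obeys $V_h\phi_hV_h^*=(\phi\circ\kappa^{-1})_h$.

Let $\mathbb D$ be the open unit disc. For real $H\in C_c^\infty(\mathbb D)$, let $\kappa_t=(q_t,p_t)$ be its Hamiltonian flow and $U_h=e^{-iH_h/h}$. Suppose that $H=Q$ near the trajectories issued from $\operatorname{supp}\phi$ for $0\le t\le1$. Duhamel's formula and the last two facts then give

$$U_h\phi_h=V_h\phi_h+O(h^\infty).\tag{16}$$

Let $\mathcal P$ be the Weyl quantization on $\mathbb R^2$ of $\psi(\xi_1)\xi_1H(x_2,\xi_2/\xi_1)$, where $\psi$ is smooth, zero for $\xi_1\le1$ and one for $\xi_1\ge2$. Put $U=e^{-i\mathcal P}$. After a Fourier transform in $x_1$, $U$ acts as $U_{1/\xi_1}$ for $\xi_1\ge2$.

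Assume that $\partial q_t/\partial q>0$ for $0\le t\le1$. The eikonal equation $S_t+H(q,S_q)=0$, with initial value $qp$, then has a smooth solution up to time one, equal to $qp$ off a compact set. Lax's construction [12] writes $U$, modulo an operator bounded from $L_2$ into $H^1$, as a normalized FIO $T$. Its phase is $x_1\xi_1+\xi_1S(1,x_2,\xi_2/\xi_1)$ for $\xi_1>0$, and $x\cdot\xi$ elsewhere.

With $p=\tan\theta$, the contact coordinates of Section 3 are $((1+p^2)^{1/2}dq,\ (1+p^2)^{-1}dp)$. Hence

$$K(T)=\sup\|B_{p_1}\,d\kappa_1\,B_p^{-1}\|,\qquad B_p=\operatorname{diag}\big((1+p^2)^{3/4},(1+p^2)^{-3/4}\big).\tag{17}$$

Call $H$ *admissible* if $\partial q_t/\partial q>0$ for $0\le t\le1$ and (17) is at most $K$. All Hamiltonians that are small enough in $C^2$ are admissible. For admissible $H$, there is a weighted permutation $M$ with $\|M\|\le m$ such that $UF-FM$ is negligible.

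**Lemma 6.1.** *Along a sequence $h\to0$ there are vectors $v_\mu=v_\mu^h\in L_2(\mathbb R)$, with $\sum\|v_\mu\|^2=1$, that have the following properties.*

*(i) For some $c_0>0$ and all $\phi\in C_c^\infty(\mathbb D)$, $\ \sum\|\phi_hv_\mu\|^2\to c_0\|\phi\|_2^2$.*

*(ii) For some integer $d$, there are sets $I_h$ of at most $h^{-d}$ indices with $\sum_{\mu\notin I_h}\|v_\mu\|^2\to0$.*

*(iii) For every admissible $H$, $\ \sum\|U_hv_\mu-m_\mu v_{t(\mu)}\|^2\to0$.*

*Proof.* Take real functions $\vartheta\in C_c^\infty(0,1)$ with $\|\vartheta\|_2=1$, and $\Theta\in C_c^\infty(2\mathbb D)$ with $\Theta=1$ on $\mathbb D$. For a large integer $\lambda$ and $\eta=1/h\in[\lambda,2\lambda]$, put

$$\Pi_\eta f(q)=\lambda^{-1/2}\int\vartheta(x_1/\lambda)e^{-i\eta x_1}f(x_1,q)\,dx_1,\qquad v_\mu=\frac{\Theta_h\Pi_\eta f_\mu}{\|\Theta_h\|_{HS}}.$$

Since $\Pi_\eta\Pi_\eta^*=I$, the vectors $\Pi_\eta f_\mu$ form a tight frame of $L_2(\mathbb R)$. This gives the normalization and (i).

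The $\eta$-derivative of $\eta H_{1/\eta}$ is $(H-p\,\partial_pH)_{1/\eta}$, which is bounded. Thus the fibers of $U$ are Lipschitz in $\xi_1$, and $\|U_h\Pi_\eta-\Pi_\eta U\|=O(1/\lambda)$. Also $\|\Pi_\eta E\|\to0$ for negligible $E$, and

$$\|[U_h,\Theta_h]\|_{HS}\le h^{-1}\|[H_h,\Theta_h]\|_{HS}=O(h^\infty).$$

Hence $\|U_h\Theta_h\Pi_\eta F-\Theta_h\Pi_\eta FM\|_{HS}=o(\|\Theta_h\|_{HS})$, which is (iii).

For (ii), let $\mathcal R=[0,\lambda]\times[-3,3]$, and let $I$ be the union of the sets $I_{Q,10\lambda}$ over $Q\subset\mathcal R$. Its cardinality is polynomial in $\lambda$, and

$$\sum_{\mu\notin I}\|1_{\mathcal R}P_{10\lambda}f_\mu\|^2=o(\lambda^3).$$

By Plancherel's theorem, $\int\|\Pi_\eta f\|^2d\eta\le C\lambda^{-1}\|f\|^2$. We can therefore choose $\eta\in[\lambda,2\lambda]$ with

$$\sum_{\mu\notin I}\|\Pi_\eta1_{\mathcal R}P_{10\lambda}f_\mu\|^2=o(\lambda).$$

Finally, $\|\Theta_h\Pi_\eta(I-1_{\mathcal R}P_{10\lambda})\|_{HS}=O(h^\infty)$. Indeed, up to such errors, $\Theta_h$ localizes to $|q|\le3$ and $|\xi_2|\le6\lambda$, and $\Pi_\eta$ localizes to $0\le x_1\le\lambda$ and $|\xi_1|\le3\lambda$. Since $\|\Theta_h\|_{HS}^2\asymp\lambda$, (ii) follows. $\square$

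### 6.2. A measure on directions

For $w\in\mathbb R^2$, let $\ell_w(q,p)=w_1p-w_2q$, and let $\pi(w)=e^{-i(\ell_w)_h/h}$ be the phase-space translation by $w$. The map

$$X\longmapsto\widetilde X(w)=(2\pi h)^{-1/2}\operatorname{tr}(X\pi(w)^*)$$

extends to a unitary map from the Hilbert–Schmidt operators onto $L_2(\mathbb R^2)$; this is Moyal's identity [8]. Left multiplication by $\pi(w')$ translates $\widetilde X$ by $w'$, up to a unimodular factor. Conjugation by $V_h$ replaces $|\widetilde X|$ by $|\widetilde X|\circ A^{-1}$, where $A$ is the linear part of $\kappa$.

For a vector $v$, let $X(v)$ be the operator $f\mapsto\langle f,v\rangle v/\|v\|$, with $X(0)=0$. Direct computation gives

$$\|X(v)\|_{HS}=\|v\|,\qquad X(cv)=|c|X(v),\qquad\|X(u)-X(v)\|_{HS}\le\sqrt2\,\|u-v\|.\tag{18}$$

Put $X_\mu=X(v_\mu)$. Then $\mathbf X=(X_\mu)$ is a unit vector in $\ell_2(HS)$, and $\sum_\mu|\widetilde X_\mu(w)|^2\le1/(2\pi h)$.

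Fix a radial, nonincreasing $\omega\in C_c^\infty(2\mathbb D)$ equal to one on $\mathbb D$. For real $\beta\in C^\infty(\mathbb P^1)$, put $\beta_r(w)=\beta(\mathbb Rw)\,\omega(w/r)$. Let $\beta_r$ act on $\ell_2(HS)$ by multiplying each $\widetilde X_\mu$, and let $\phi_h$ act by left multiplication. For fixed $r$,

$$\|[\beta_r,\phi_h]\mathbf X\|\to0.\tag{19}$$

To see this, write $\phi_h=\int\check\phi(k)\pi(hk)\,dk$ with $\check\phi$ a Schwartz function. We have

$$\|[\beta_r,\pi(hk)]\mathbf X\|^2=\int|\beta_r(w+hk)-\beta_r(w)|^2\sum_\mu|\widetilde X_\mu(w)|^2\,dw.$$

The disc $|w|\le h^{3/4}$ contributes $O(h^{1/2})$. Outside it, the difference is $O(h^{1/4})$ for fixed $k$. Dominated convergence in $k$ gives (19).

Let $\lim_h$ denote the limit along a fixed nonprincipal ultrafilter on our sequence. For real $\phi\in C_c^\infty(\mathbb D)$, define

$$\tau(\phi,\beta)=\lim_{r\to0}\lim_h\langle\phi_h\mathbf X,\beta_r\mathbf X\rangle.$$

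By (19),

$$\tau(\phi^2,\beta)=\lim_{r\to0}\lim_h\sum_\mu\int\beta_r\,|\widetilde{\phi_hX_\mu}|^2\,dw.\tag{20}$$

For $\beta\ge0$ the outer limit in (20) is monotone. It therefore exists, and it is unchanged if $\omega$ is composed with an invertible linear map. Every $\phi$ is a difference of squares, so $\tau$ is well defined and bilinear.

By Lemma 6.1(i), $|\tau(\phi,\beta)|\le\sqrt{c_0}\,\|\phi\|_2\|\beta\|_\infty$. Thus $\tau(\phi,\beta)=\int\phi\,\rho_\beta$ for some $\rho_\beta\in L_2(\mathbb D)$. By (20), $0\le\rho_\beta\le c_0$ almost everywhere when $0\le\beta\le1$.

**Lemma 6.2.** *The function $\rho_1$ does not vanish almost everywhere.*

*Proof.* Suppose that it does. We first show that many of the vectors $v_\mu$ break into many small pieces. We then move these pieces independently.

For small $r$, choose finitely many disjoint discs $D_i\subset\frac12\mathbb D$ of diameter $r$, and functions $\phi^i\in C_c^\infty(\frac14D_i)$ with values in $[0,1]$. We can arrange that $c_0\sum_i\|\phi^i\|_2^2\ge2\theta$, where $\theta>0$ does not depend on $r$. Omitting zero vectors, put

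$$\Xi_i=(\phi_h^i)^2,\qquad a_{i\mu}=\frac{\|\phi_h^iv_\mu\|}{\|v_\mu\|},\qquad\Sigma=\sum_\mu\|v_\mu\|^2\sum_ia_{i\mu}^4,\qquad Y_\mu=\sum_i\Xi_iX_\mu\Xi_i.$$

Then $\langle\mathbf X,\mathbf Y\rangle=\Sigma$, and disjointness of the discs gives $\|\mathbf Y\|^2\le\Sigma+o(1)$. For $|w|>r$ we have $\|\Xi_i\pi(w)^*\Xi_i\|=O(h^\infty\langle w\rangle^{-2})$, so the part of $(\widetilde Y_\mu)$ in that region tends to zero in norm. Moreover, $\phi^0_h\mathbf Y=\mathbf Y+o(1)$ for a fixed real $\phi^0\in C_c^\infty(\mathbb D)$ equal to one on $\frac12\mathbb D$. The Cauchy–Schwarz inequality yields

$$\lim_h\Sigma\le\lim_h\sum_\mu\int_{|w|\le r}|\widetilde{\phi_h^0X_\mu}|^2\,dw.$$

By (20) and our assumption, the right side tends to zero with $r$.

Put $\delta=\theta/(2d+2)$, and call $\mu$ *spread* if $\sum_ia_{i\mu}^2\ge\theta$ and $\max_ia_{i\mu}\le\delta$. Give $\mu$ the mass $\|v_\mu\|^2$. The quantity $\sum_ia_{i\mu}^2$ is at most $1+o(1)$, and by (i) its mean is at least $2\theta-o(1)$. The indices with $\max_ia_{i\mu}>\delta$ have mass at most $\Sigma/\delta^4$. We can therefore fix $r$ so that, for infinitely many $h$, the spread indices have mass at least $\theta/2$.

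Choose $\psi^i\in C_c^\infty(D_i)$ with values in $[0,1]$, equal to one on $\frac12D_i$. Let the vectors $w_i$ be independent and uniformly distributed in a disc about the origin. Take this disc so small that $|w_i|<r/8$ and that $H=\sum_i\psi^i\ell_{w_i}$ is always admissible. By (16), uniformly in the $w_i$,

$$U_h\Xi_i=\psi_h^i\pi(w_i)\Xi_i+O(h^\infty).$$

Fix a spread index $\mu$ and put $v=v_\mu/\|v_\mu\|$. For a unit vector $u$, call $i$ *resonant* if

$$|\langle\pi(w_i)\Xi_iv,\psi_h^iu\rangle|>\delta\,\|\Xi_iv\|\,\|\psi_h^iu\|.$$

These events are independent. By Moyal's identity and Chebyshev's inequality, each has probability $O(h)$, uniformly in $u$ and $v$. The probability of more than $d$ resonances is therefore $O(h^{d+1})$. By (ii), with probability $1-O(h)$, each of the vectors $u=v_{\mu'}/\|v_{\mu'}\|$ with $\mu'\in I_h$ has at most $d$ resonances.

On that event, the vector $v'=\sum_i\Xi_iv$, whose norm is at most $1+o(1)$, satisfies

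$$|\langle U_hv',u\rangle|\le(d+1)\delta+o(1)=\theta/2+o(1),\qquad\langle U_hv',U_hv\rangle\ge\theta.$$

Hence $\operatorname{dist}(U_hv,\mathbb Cu)\ge\theta/3$ for all these $u$, once $h$ is small. It follows that

$$\sum_\mu\operatorname{dist}\Big(U_hv_\mu,\ \bigcup_{\mu'\in I_h}\mathbb Cv_{\mu'}\Big)^2\tag{21}$$

has expectation at least $\theta^3/18-o(1)$ for infinitely many $h$.

On the other hand, (21) is at most one. For each choice of the $w_i$ it tends to zero, by (ii), (iii), the boundedness of the weights and the injectivity of $t$. This contradicts dominated convergence. $\square$

Choose a countable set of smooth functions $\beta$, containing $1$ and dense in $C(\mathbb P^1)$. Let $y_0=(q_0,p_0)\in\mathbb D$ be a Lebesgue point of all the corresponding $\rho_\beta$, with $\rho_1(y_0)>0$. There is then a nonzero positive measure $\nu$ on $\mathbb P^1$ such that

$$\lim_{\epsilon\to0}\tau\big((\phi^\epsilon)^2,\beta\big)=\int\beta\,d\nu,\qquad\phi^\epsilon(y)=\epsilon^{-1}\phi\Big(\frac{y-y_0}\epsilon\Big),\tag{22}$$

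for every smooth $\beta$ and every real $\phi\in C_c^\infty$ with $\|\phi\|_2=1$. The measure does not depend on $\phi$.

**Lemma 6.3.** *Let $H$ be admissible and equal, near $y_0$, to a quadratic form $Q$ in $y-y_0$. Then $A=d\kappa_1(y_0)$ obeys $A_*\nu\le m^2\nu$.*

*Proof.* Let $\beta\ge0$, let $\phi$ be supported very close to $y_0$, and put $\phi'=\phi\circ\kappa_1^{-1}$. By (18) and Lemma 6.1(iii), the families $X(U_hv_\mu)$ and $|m_\mu|X_{t(\mu)}$ differ by $o(1)$ in $\ell_2(HS)$. Since $t$ is one-to-one on the nonzero columns,

$$\lim_h\sum_\mu\int\beta_r\,|\widetilde{\phi_h'X(U_hv_\mu)}|^2\le m^2\lim_h\sum_\mu\int\beta_r\,|\widetilde{\phi_h'X_\mu}|^2.\tag{23}$$

The transform on the left equals

$$(2\pi h)^{-1/2}\|v_\mu\|^{-1}\langle U_h^*\pi(w)^*\phi_h'U_hv_\mu,v_\mu\rangle.$$

For small $r$ and $|w|\le2r$, a cutoff near $y_0$ may be inserted on both sides of $\pi(w)^*\phi_h'$, with error $O(h^\infty)$. By (16), applied to $-H$, we may then replace $U_h$ by $V_h$.

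Now $\phi_h'X(V_hv_\mu)=V_h\phi_hX_\mu V_h^*$. The left side of (23) is therefore

$$\lim_h\sum_\mu\int\beta_r(Aw)\,|\widetilde{\phi_hX_\mu}(w)|^2\,dw.$$

Letting $r\to0$ gives $\tau(\phi^2,\beta\circ A)\le m^2\tau(\phi'^2,\beta)$. Shrink $\phi$ to $y_0$ as in (22). Since $\det A=1$, (22) applies to both sides, and $\int\beta\circ A\,d\nu\le m^2\int\beta\,d\nu$. $\square$

### 6.3. End of the proof

Fix $1<k<K$ and put $B=B_{p_0}$. For a rotation $R$, let $Q$ be the quadratic form in $y-y_0$ whose flow has linear part

$$A^s=B^{-1}R\operatorname{diag}(k^s,k^{-s})R^{-1}B.$$

Take a smooth $\omega_0$ with values in $[0,1]$, equal to one on $(-\infty,-2]$ and to zero on $[-1,\infty)$. Put

$$H=Q\cdot\omega_0(\epsilon\log|y-y_0|).$$

Then $H''=\omega_0(\epsilon\log|y-y_0|)\,Q''+O(\epsilon)$. By Gronwall's inequality, $d\kappa_t(y)=A^s+O(\epsilon)$ for $0\le t\le1$, with some $s=s(t,y)\in[0,1]$. The diagonal entries of $A^s$ are at least $1/k$, and the support of $H$ shrinks to $y_0$ as $\epsilon\to0$. By (17), $H$ is admissible for small $\epsilon$.

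Let $\nu'$ be the probability measure proportional to $B_*\nu$. Iterating Lemma 6.3 gives, for every $n$,

$$\big(R\operatorname{diag}(k^n,k^{-n})R^{-1}\big)_*\nu'\le m^{2n}\nu'.$$

Let $I_R(a)$ be the set of lines making an angle at most $a$ with the vector $R(1,0)$. The matrix above maps $I_R(\pi/4)$ into $I_R(k^{-2n})$. Hence

$$\nu'(I_R(\pi/4))\le m^{2n}\,\nu'(I_R(k^{-2n})).$$

The average of $\nu'(I_R(a))$ over all rotations is $2a/\pi$. Thus $\frac12\le\frac2\pi(m/k)^{2n}$ for every $n$, and $m\ge k$. Letting $k\to K$ proves Theorem 3.3. $\square$

## 7. Discussion

Representations of the kind (1) can be multiplied. If $M_1$ and $M_2$ represent the FIOs $T_1$ and $T_2$ up to negligible errors, then $M_1M_2$ represents $T_1T_2$ in the same sense, and it is still a weighted permutation. The frame of Theorem 3.1 is therefore permuted by all finite products of FIOs, including those that form caustics.

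The picture of an FIO as a rearrangement of wave packets goes back to Córdoba and Fefferman [4]. Its parabolic form is due to Smith [17] and to Candès and Demanet [2,3]. Later work reached vanishing errors in other ways. Rigidly moved packets can be corrected by a Volterra iteration [1]. Deformed curvelets [5] and multiscale Gaussian beams [16] are asymptotically exact, but the deformed packets leave the frame; Lemma 4.2 is a version of these approximations. The Herman–Kluk formula, justified in [18], is a continuous analogue of $T\approx FMF^*$ with a weighted permutation $M$, but it does not say that $T$ maps a packet to a packet. We know of no earlier frame in which all FIOs have finite cost, and of no earlier lower bound for the weights.

Several tools are borrowed. A bending parameter appears in the bendlets of [14]. The use of the marriage theorem to discretize a volume preserving map is due to Lax [13], and the critical weight $e^{-d/2}$ is suggested by Patterson's construction [15]. The functional $\tau$ is a variant of the defect measures of Tartar [19] and Gérard [10], applied to Wigner functions. Section 6.3 is a quantitative form of the absence of invariant measures on the projective line, as used by Furstenberg [9]. Polynomial size plays the role of Donoho's polynomial depth search [6].

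Our results have limits. We prove no rate for the error, and $M$ is not obtained by truncating $F^*TF$. The operator in Theorem 3.3 depends on the frame. Its proof uses the size restriction in an essential way: in finite dimensions, the whole unit sphere is a continuous tight frame permuted by every unitary operator. We leave open the value of (7) in higher dimensions, and its value when a fixed number $B>1$ of entries is allowed in each row and column.
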